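# Escape from a metastable state driven by colored noise under arbitrarily fast modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle driven by Ornstein–Uhlenbeck noise of short correlation time escapes over a hard threshold approximately like a particle driven by white noise with displaced boundaries. This rule comes from formal expansions, and it fails when the force varies as fast as the noise. We prove a reduction that places no restriction on the speed of the modulation. The force must be confining and smooth in space, with bounds uniform in time, but it need only be measurable in time. The instantaneous escape rate is then the displaced white-noise rate, corrected by the convolution of the force at threshold with a universal kernel. The error is of the order of the correlation time, up to logarithms, uniformly in time. For the leaky integrate-and-fire neuron, the kernel gives the crossover between the known moderate-frequency and high-frequency responses.

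## I. Introduction

Since Kramers [1], noise-activated escape has mostly been modeled with white noise. Physical fluctuations have a correlation time $\tau_s$, and at an absorbing boundary its effect is large: it is of order $k=\sqrt{\tau_s/\tau}$, where $\tau$ is the time constant of the driven system. Doering, Hagan and Levermore [2] and Kłosek and Hagan [3] traced this effect to a boundary layer. The layer displaces the threshold by the Milne length calculated by Marshall and Watson [4].

For neurons, the main question is how the escape rate follows a changing input. Brunel *et al.* [5,6] found that colored noise leaves a response of order $k$ at infinite frequency. Schuecker, Diesmann and Helias [7] showed by matched expansions that displacing the boundaries also describes time-dependent problems to first order in $k$. Their reduction is stated for frequencies $\omega\tau k\ll1$. Its response decays to zero at high frequency, and they leave the extension to fast modulation open. Subsequent work gives an exact integral equation for the stationary rate [8] and level-crossing approximations for time-dependent input [9]. We know of no earlier formula with controlled error that joins the two frequency regimes.

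The paper proceeds as follows. In Section II we prove that, in the time $s$ measured in units of $\tau$, the escape rate is

$$
\nu(s)=\tilde\nu(s)\Big[1+k\int_{[0,\infty)} f(\theta,s-k^2t)\,K(dt)\Big]+O\big(k^2|\log k|^C\big).
$$

Here $\tilde\nu$ is the white-noise rate with displaced boundaries used in [7], $f(\theta,\cdot)$ is the force at threshold, and $K$ is a signed measure independent of the system. The force is confining and three times differentiable in space, with bounds uniform in time. It may jump or oscillate at any frequency, with amplitude of order one. For slow forces the new term is within the error, which proves the rule of [7] up to a logarithmic factor in its formal remainder. For fast forces the new term is of order $k$ and cannot be omitted.

In Section III we apply the result to the leaky integrate-and-fire (LIF) neuron. The appendices prove the supporting estimates.

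## II. Reduction from colored to white noise

With a standard Brownian motion $B$, consider

$$
dy=\Big(f(y,s)+\frac zk\Big)ds,\qquad dz=-\frac z{k^2}\,ds+\frac1k\,dB. \tag{1}
$$

When $y$ reaches $\theta$, it is reset to $R<\theta$ and $z$ is unchanged. Initially $y=y_0<\theta$, and $z$ has its stationary density $\mu(z)=e^{-z^2}/\sqrt\pi$. The mean number of escapes in $ds$ is $\nu(s)\,ds$.

The force is defined for $y\le\theta+1$ and $s\in\mathbb R$, and may depend on $k$. We assume that it is measurable in $s$ and $C^3$ in $y$, with

$$
|\partial_y^jf|\le M(1+|y|)^M\quad(0\le j\le3),\qquad f\ge1/M\quad\text{for }y\le-M. \tag{2}
$$

The effective system is $d\tilde y=f(\tilde y,s)\,ds+dB$, started at $y_0$, with threshold and reset

$$
\tilde\theta=\theta+k\ell,\qquad \tilde R=R+k\ell,\qquad \ell=|\zeta(\tfrac12)|/\sqrt2 .
$$

Its escape rate is $\tilde\nu$. Statements about rates hold for almost every $s$.

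Our strategy is to compose the white-noise density with the boundary-layer solution. We then integrate the resulting defect along paths that run backward from the escape. Only the force at threshold survives in this integral. The use of boundary-layer correctors is classical [10].

We put $\Lambda=\log(1/k)$ and write $a\lesssim b$, or $a=\tilde O(b)$, for $|a|\le C\Lambda^Cb$. *Negligible* means $O(k^N)$ for every $N$. Gaussian quantities, including the size and modulus of continuity of the noise, are cut off at $\tilde O(1)$ standard deviations. With a high enough power of $\Lambda$, the excluded event has probability below $\exp(-\Lambda^N)$ for any prescribed $N$. It therefore stays negligible under any weight $\exp(\Lambda^C)$ fixed beforehand.

Until Section II E, time intervals have length $\tilde O(1)$, and $f$ and its three derivatives are $\tilde O(1)$ on the whole line.

### A. Boundary layer

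On the time scale $k^2$ and the length scale $k$, the force-free motion is

$$
dX=Z\,dt,\qquad dZ=-Z\,dt+dB, \tag{3}
$$

with generator $\mathcal A=z\partial_x-z\partial_z+\frac12\partial_z^2$. Let $T=\inf\{t>0:X_t\le0\}$ and define

$$
m(x,z)=x+z-E_{x,z}Z_T\qquad(x\ge0).
$$

**Lemma 1.**

(a) For $x>0$, the function $m$ is positive, smooth and nondecreasing in $x$, and $\mathcal Am=0$. It is continuous at $x=0$ for $z\ne0$, and $m(0,z)=0$ for $z<0$. For $x\ge1$, the difference $m-x-z-\ell$ and its first two derivatives are $O(e^{C|z|-cx})$.

(b) The ratio $(1-E_{x,z}e^{-\Omega T})/\sqrt{2\Omega}$ is at most $C(1+x+|z|)$ and tends to $m(x,z)$ as $\Omega\downarrow0$. In particular, $P_{x,z}(T>t)\le C(1+x+|z|)/\sqrt t$.

(c) Let $0<x\le1$ and $L=2+|z|+|\log x|$. For $i+j\le2$,

$$
|\partial_x^i\partial_z^jm|\le CL^C(x^{1/3}+|z|)^{-3i-j}.
$$

If $z<-x^{1/3}L^2$, then $m\le Ce^{-cL^2}$.

(d) We have $\int z\,m(0,z)\mu\,dz=1/2$ and $\int z^2m(0,z)\mu\,dz=\ell/2$.

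The proof is in Appendix A. To avoid the singularity at the origin we use $m_k(x,z)=m(x+k^3,z)$.

The *layer* is the set $|z|\le\Lambda^N$, $0\le x\le\Lambda^{N+1}$, with $N$ large. For larger $x$ and the same range of $z$, we may replace $m$ by $x+z+\ell$ with negligible error. Within the layer,

$$
1+|\partial_xm_k|+|\partial_zm_k|^2\lesssim\rho^{-3},\qquad \rho=k+x^{1/3}+|z|. \tag{4}
$$

We accordingly write $\|H\|=\int_{\rm layer}\rho^{-3}|H|\,dx\,dz$.

### B. Time reversal

Fix the escape time $s$ and put $F(x,t)=f(\theta-kx,s-k^2t)$. The stationary noise is reversible, so a path traced backward from the threshold obeys

$$
\dot X=Z+kF(X,t),\qquad X_0=0,
$$

with $Z$ as in (3) and $Z_0\sim\mu$. Keep the definition of $T$ and set

$$
v=\big(Z_0+kF(0,0)\big)^+,\qquad J_t=\exp\Big(k\int_0^t\partial_xF(X_u,u)\,du\Big).
$$

Let $H_t(x,z)$ be the density of the measure $E[vJ_t;\,(X_t,Z_t)\in\cdot,\ T>t]$. We write $H_t^0$ for the case $F=0$.

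Suppose that an ensemble has density $kq(x,z)\mu(z)$ with respect to $dy\,dz$ at time $s-k^2t$, where $x=(\theta-y)/k$. Its first-passage density at $s$ is

$$
E\big[vJ_t\,q(X_t,Z_t);\,T>t\big]=\int qH_t . \tag{5}
$$

To see this, fix the noise path. The initial position of the trajectory through $(\theta,s)$ is locally Lipschitz in $s$, with derivative $-(f(\theta,s)+z(s)/k)J_t$ almost everywhere. On the set of first-passage times this map is injective and the velocity is nonnegative. A change of variables gives (5), with $Z_0$ the noise at the moment of escape. This is a form of Durbin's first-passage formula [11].

**Lemma 2.** For $0<t\lesssim k^{-2}$, up to measures of negligible mass:

(a) $\|H_t\|\lesssim t^{-1/2}(1+t)^{-1}$.

(b) $\|H_t-H_t^0\|\lesssim k/(t+k^2)$.

(c) $H_t(x,z)\lesssim\mu(z)/t$ if $t\ge1$.

(d) $E[vJ_T;T\le t]\lesssim1$ and $E[vJ_T\,m_k(0,Z_T);T\le t]\lesssim k^2$.

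The proof, in Appendix B, uses no regularity of $F$ in time.

### C. Memory kernel

Define

$$
A=2\int m(0,z)\mu(z)\,dz,\qquad \kappa(t)=2\int H_t^0\,\partial_xm,
$$

$$
K(dt)=A\,\delta_0(dt)+\Big(\kappa(t)-\sqrt{\frac2{\pi t}}\Big)dt. \tag{6}
$$

The constant $A\approx1.3238$ is the normalized density at the wall known from [4,5]. The whole kernel is determined by the return time of the free particle (3), through

$$
\varphi(\Omega)=2\int_0^\infty E_{0,z}e^{-\Omega T}\,\mu(z)\,dz .
$$

**Proposition 3.** The signed measure $K$ is finite and has total mass zero. For $t\ge2$,

$$
|K|([t,\infty))\le Ct^{-1/2}\log^Ct. \tag{7}
$$

Its Laplace transform, continued from $\Omega>0$ to $\operatorname{Re}\Omega\ge0$, is

$$
\hat K(\Omega)=A-\sqrt{\frac2\Omega}\Big(1-\sqrt{\varphi(\Omega)}\Big). \tag{8}
$$

Moreover, $\kappa$ is nonincreasing, and $\hat\kappa(\Omega)\sim(9/(8\pi))^{1/4}\,\Omega^{-3/4}$ as $\Omega\to\infty$ along the positive real or the imaginary axis.

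We prove (7) here and the other statements in Appendix C. Both (7) and the reduction rest on one identity.

Let $g\lesssim1$ be measurable and supported in $[0,t_1]$, with $t_1\lesssim k^{-2}$. Let $S(\xi,u)=\operatorname{erf}(\xi/\sqrt{2u})$ be the Brownian survival probability and $h=-\partial_uS$ the hitting density. The function

$$
\psi(\xi,t)=\int_0^\infty g(t+u)S(\xi,u)\,du
$$

satisfies $\psi_t+\frac12\psi_{\xi\xi}=-g$, and

$$
\psi_{\xi\xi}=-2\int_0^\infty g(t+u)h(\xi,u)\,du,\qquad \psi_\xi(0,0)=\int_0^\infty g(u)\sqrt{\frac2{\pi u}}\,du.
$$

Put

$$
\mathcal R=\psi_{\xi\xi}(m_k,t)\big((\partial_zm_k)^2-1\big)+2g(t)(\partial_xm_k-1).
$$

With $\xi_0=m_k(0,Z_0)$, we claim that

$$
\int g\,dK=Ag(0)+2E\Big[Z_0^+\big(\psi(\xi_0,0)-\xi_0\psi_\xi(0,0)\big)\Big]+\int_0^{t_1}dt\int H_t^0\,\mathcal R+\tilde O(k). \tag{9}
$$

Apply Itô's formula to $\psi(m_k(X_t,Z_t),t)$ for the free process, weighted by $Z_0^+$ and stopped at $T\wedge t_1$. Since $\psi\lesssim\xi/k$, Lemma 2(d) bounds the exit term by $\tilde O(k)$. Hence

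$$
2E[Z_0^+\psi(\xi_0,0)]+\int dt\int H_t^0\big(\mathcal R-2g\,\partial_xm_k\big)=\tilde O(k).
$$

The integral $\int z\,m(x,z)\mu\,dz$ equals $1/2$ for every $x$ (Appendix A), so Lemma 1(c) gives $2E[Z_0^+\xi_0]=1+\tilde O(k^2)$.

By (5), $H_t^0(x,z)/\mu(z)$ is the density of $T$ from $(x,-z)$, so $\int H_t^0\,dt=\mu$. Lemma 1(a,c) gives $\int|\partial_xm_k-\partial_xm|\,\mu\,dx\,dz\lesssim k$, using first derivatives where $\rho\le2k$ and second derivatives elsewhere. We may therefore replace $\partial_xm_k$ by $\partial_xm$, which proves (9).

Now take $|g|\le1$ supported in $[k^{-2},2k^{-2}]$. Then $\psi_{\xi\xi}$ is bounded, and it is $O(k\xi)$ for $t\le k^{-2}/2$. By (4) and Lemma 2(a), the right side of (9) is $\tilde O(k)$. Thus $|K|([k^{-2},2k^{-2}])\lesssim k$, and a dyadic sum gives (7).

From now on we write

$$
a(s)=\int_{[0,\infty)}f(\theta,s-k^2t)\,K(dt). \tag{10}
$$

### D. First passage

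Start (1) at $(y_*,z_*)$ at time $s_*$, with $y_*\in\{y_0,R\}$ and $z_*\lesssim1$. Let $G(s)$ be the density of the first escape, and let $G^z(s)$ be that density weighted by the value of $z$ at escape. Let $\tilde G(s|y,s')$ be the first-passage density of the effective system started at $y$ at time $s'$.

**Proposition 4.** With $\tilde G=\tilde G(s|y_*+kz_*,s_*)$,

$$
G(s)=\tilde G\,\big(1+ka(s)\big)+\tilde O(k^2),\qquad G^z(s)=\ell\,\tilde G+\tilde O(k).
$$

*Proof.* If $s-s_*\le\Lambda^{-C}$ with $C$ large, the chance of getting halfway to threshold is negligible. By Appendix D, so are all three densities. We therefore assume $s-s_*>\Lambda^{-C}$.

*Initial condition.* Put $s_1=s_*+k^2\Lambda^2$ and $t_1=(s-s_1)/k^2$. On $[s_*,s_1]$, first replace the force by $f(y_*,\cdot)$. Then $(y,z)$ is Gaussian, and $y+kz$ is a Brownian motion with deterministic drift.

Computing covariances shows that at $s_1$, up to negligible errors, $z$ has density $\mu$ and is independent of $y-kz$. The latter has mean $y_*+kz_*+\tilde O(k^2)$ and variance $k^2(\Lambda^2-2)$. Let $p(\cdot,s_1)$ be its density, cut off smoothly at a small fixed distance from the mean.

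Restoring the true force changes $y(s_1)/k$ by $\tilde O(k^2)$. It also changes by $\tilde O(k^2)$ the derivative of $y(s_1)/k$ with respect to the Gaussian coordinate of a bump in the last unit of fast time (Appendix B). For the frozen force this derivative is a nonzero constant. A one-dimensional change of variables shows that the true law at $s_1$ is within $\tilde O(k^2)$ of $p(y-kz,s_1)\mu(z)$ in total variation.

Let $p$ evolve under the effective Fokker–Planck equation, absorbed at $\tilde\theta$, and let $\gamma$ be its flux at time $s$. The derivative bounds on $\tilde G$ in Appendix D give $\gamma=\tilde G+\tilde O(k^2)$.

*Composite solution.* Set $P(\xi,t)=k^{-1}p(\tilde\theta-k\xi,s-k^2t)$. It solves

$$
P_t+\tfrac12P_{\xi\xi}+k\,\partial_\xi\big(F(\xi-\ell,t)P\big)=0.
$$

Let $b(x,t)$ be the value of $\partial_y(p\,\partial_yf)$ at $(\theta-kx,s-k^2t)$, and define

$$
q(x,z,t)=P\big(m_k(x,z),t\big)+k^2z\,c(x,t),\qquad c(x,t)=-\int_t^{t_1}e^{t-u}b(x,u)\,du.
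$$

At $t_1$, the ensemble $kq\mu$ is within $\tilde O(k^2)$ of the true one in total variation. Both have densities at most $\exp(\Lambda^C)$ relative to $\mu\,dy\,dz$. Lemma 2(c) therefore allows us to use $q$ in (5), with error $\tilde O(k^2)$.

Put $\mathcal M=\partial_t+\mathcal A+kF\partial_x+kF_x$. Itô's formula gives

$$
G(s)=E[v\,q(0,Z_0,0)]+\int_0^{t_1}dt\int H_t\,\mathcal Mq+\tilde O(k^2), \tag{11}
$$

where the exit term has been bounded by Lemma 2(d). Since $\mathcal Am_k=0$ and $c_t-c=b$,

$$
\begin{aligned}
\mathcal Mq={}&\tfrac12P_{\xi\xi}\big((\partial_zm_k)^2-1\big)+kFP_\xi(\partial_xm_k-1)\\
&+k\big(F(x)-F(m_k-\ell)\big)P_\xi+k\big(F_x(x)-F_x(m_k-\ell)\big)P\\
&+k^2zb+k^2z^2c_x+k^3z(Fc)_x .
\end{aligned} \tag{12}
$$

Here $P$ and its derivatives are evaluated at $m_k$. No time derivative of the force appears.

*Outside the layer.* The first line of (12) is negligible. By Taylor's formula, the leading term of the second line is $-k^2zb$, which cancels. The remainder is $\tilde O(k^3W)$, where $W$ is the supremum of $|p|+|p'|+|p''|$ within distance $\tilde O(k)$, plus its exponential time average as in $c$.

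Appendix D gives $W\lesssim1$ for $t\le1$, and $\int W\,dy\lesssim1/(s'-s_*)$ at time $s'$. By Lemma 2(c), the contribution to (11) is

$$
\lesssim k^3+k^2\int_{s_1}^{s-k^2}\frac{ds'}{(s'-s_*)(s-s')}\lesssim k^2 .
$$

*Inside the layer.* The last two lines of (12) are $\tilde O(k^2)$. Take $g(t)=F(0,t)$ on $[0,t_1]$. Equation (20) of Appendix D and the $\frac12$-Hölder continuity of the white-noise flux give, for $\xi\lesssim1$,

$$
P_\xi=2\gamma+\tilde O\big(k(1+\sqrt t)\big),\qquad P_{\xi\xi}=2k\gamma\,\psi_{\xi\xi}+\tilde O\big(k^2(1+\sqrt t)\big). \tag{13}
$$

Thus $\mathcal Mq=k\gamma\mathcal R+\tilde O(k^2(1+\sqrt t)\rho^{-3})$. By Lemma 2(a), the remainder contributes $\tilde O(k^2)$. Since $\mathcal R\lesssim\rho^{-3}$, Lemma 2(b) lets us replace $H_t$ by $H_t^0$ in the main term, at the cost

$$
\lesssim k\int_0^{t_1}\frac{k\,dt}{t+k^2}\lesssim k^2 .
$$

*At threshold.* Lemma 1(c,d) gives $2E[v\xi_0]=1+kAg(0)+\tilde O(k^2)$. Integrating the second formula of (13) twice at $t=0$, with $P_\xi(0,0)=2\gamma$, we obtain

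$$
E[v\,q(0,Z_0,0)]=\gamma+k\gamma\Big(Ag(0)+2E\big[Z_0^+\big(\psi(\xi_0,0)-\xi_0\psi_\xi(0,0)\big)\big]\Big)+\tilde O(k^2).
$$

By (9), the terms of order $k$ in (11) add up to $k\gamma\int g\,dK$. By (7), $\int g\,dK=a(s)+\tilde O(k)$. This proves the first claim.

For the second claim, replace the weight $v$ by $vZ_0$ and use $|Z_0|\lesssim1$. The estimates above give $\int dt\int H_t|\mathcal Mq|\lesssim k$. The threshold term is $\ell\gamma+\tilde O(k)$ by Lemma 1(d). ∎

### E. Reset

The second part of Proposition 4 says that the mean noise at escape is $\ell$. As observed in [12], this is what displaces the reset. It leads to the central result.

**Theorem.** Assume (2). There are $C$ and $k_0>0$, depending only on $M,\theta,R,y_0$, such that for $k<k_0$ and almost every $s>0$,

$$
\Big|\nu(s)-\tilde\nu(s)\Big[1+k\int_{[0,\infty)}f(\theta,s-k^2t)\,K(dt)\Big]\Big|\le Ck^2|\log k|^C, \tag{14}
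$$

where $K$ is given by (6) or (8).

*Proof.* First let $s\le2\Lambda^2$. By Appendix D, we may modify $f$ below $-\Lambda^2$ and above $\theta+\frac12$ so that the preceding sections apply. The number of escapes then has moments $\tilde O(1)$, and escapes with $|z|$ above the cutoff contribute negligibly.

Let $(y_i,z_i,s_i)$ list the initial state and the states after each reset, and put

$$
u(s)=E\sum_{s_i<s}\tilde G(s|y_i+kz_i,s_i).
$$

The factor $1+ka(s)$ does not depend on the starting state. Summing Proposition 4 with the strong Markov property therefore gives

$$
\nu=(1+ka)u+\tilde O(k^2),\qquad \nu^z=\ell\nu+\tilde O(k), \tag{15}
$$

where $\nu^z$ is the rate weighted by $z$.

Expand each reset term of $u$ around $\tilde R$. The linear term contains $k(z_i-\ell)$, so by (15) its total contribution is $\tilde O(k^2)$. In the initial term, the linear part vanishes on averaging over $\mu$. Consequently

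$$
u(s)=\tilde G(s|y_0,0)+\int_0^s\big(1+ka(s')\big)\phi(s')\,ds'+\tilde O(k^2),\qquad \phi(s')=u(s')\tilde G(s|\tilde R,s').
$$

By Appendix D, the function $\phi$, extended by zero, is $\frac12$-Hölder with constant $\tilde O(1)$. Since $K$ has mass zero, (7) gives

$$
\int a\phi\,ds'=\int K(dt)\int f(\theta,s')\big[\phi(s'+k^2t)-\phi(s')\big]ds'\lesssim\int\min(1,k\sqrt t)\,|K|(dt)\lesssim k.
$$

So $u$ solves the renewal equation of $\tilde\nu$ with a defect $\tilde O(k^2)$. The resolvent of that equation is the white-noise rate after a start at $\tilde R$, which is $\tilde O(1)$. Hence $u=\tilde\nu+\tilde O(k^2)$, and (15) gives (14).

The same proof applies to a start at $(R,z_*)$ with $z_*\lesssim1$, if the effective system starts at $R+kz_*$. For $s>2\Lambda^2$, apply this version at the first escape after $s-2\Lambda^2$. By Appendix D, that escape occurs before $s-\Lambda^2$ with $z\lesssim1$, except on an event of negligible contribution. By time $s$ the white-noise rate has forgotten its starting state, up to a negligible error. ∎

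If $f(\theta,\cdot)$ is $\frac12$-Hölder, then (7) and the vanishing mass of $K$ give $a\lesssim k$. In that case (14) becomes $\nu=\tilde\nu+\tilde O(k^2)$, the reduction of [7].

## III. LIF neuron

With the membrane potential measured from the mean input in units of the noise amplitude, the LIF model has $f=-y+I(s)$. Every bounded measurable input $I$ satisfies (2).

### A. Stationary rate and step response

For constant input, $a=0$. After a time $\Lambda^2$, the rate is therefore within $\tilde O(k^2)$ of the stationary white-noise rate $\tilde\nu_0$ with displaced boundaries, as derived formally in [6].

Now let the input jump by $\epsilon$ at a time $s_*\ge\Lambda^2$. For bounded $t>0$,

$$
a(s_*+k^2t)=\epsilon\Big(A+\int_0^t\kappa-2\sqrt{2t/\pi}\Big).
$$

This is nonzero for small $t$ and $\epsilon\neq0$. Displacing the boundaries alone thus leaves an error of exact order $k$.

At a time $u$ after the jump, the change of the white-noise density has source $2\epsilon\tilde\nu_0+O(\tilde\theta-y+\sqrt u)$. The splitting used in Appendix D then gives $\tilde\nu=\tilde\nu_0(1+2\epsilon\sqrt{2u/\pi})+O(u)$. The square roots cancel in (14), leaving

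$$
\nu(s_*+k^2t)=\tilde\nu_0\Big[1+k\epsilon\Big(A+\int_0^t\kappa\Big)\Big]+\tilde O(k^2).
$$

To this order, the rate jumps at once and then starts to change like $t^{3/4}$.

### B. Transfer function

Let $I=\epsilon\cos\omega s$, with $\omega$ now in units of $1/\tau$. The theorem gives

$$
\nu(s)=\tilde\nu(s)\Big[1+k\epsilon\operatorname{Re}\big(\hat K(i\omega k^2)e^{i\omega s}\big)\Big]+\tilde O(k^2), \tag{16}
$$

uniformly in all $\omega$ and all $|\epsilon|\le1$.

The white-noise transfer function is known [13]:

$$
\tilde n(\omega)=\frac1{1+i\omega}\,\frac{\Phi'(\tilde\theta)-\Phi'(\tilde R)}{\Phi(\tilde\theta)-\Phi(\tilde R)},
$$

where $\frac12\Phi''-y\Phi'=i\omega\Phi$ and $\Phi$ grows at most polynomially at $-\infty$. To obtain the colored-noise transfer function we must differentiate (16) in $\epsilon$, which needs an argument for the remainder.

**Corollary.** Switch the modulation on smoothly during $[0,1]$, and let $\Lambda^2\le s\le\Lambda^3$. Then

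$$
\partial_\epsilon\nu(s)\big|_{\epsilon=0}=\tilde\nu_0\operatorname{Re}\big(n(\omega)e^{i\omega s}\big)+\tilde O\big(k^2(1+|\omega|k^2)\big),
$$

where

$$
n(\omega)=\tilde n(\omega)+k\,\hat K(i\omega k^2). \tag{17}
$$

*Proof.* The input is equivalent to shifting $z$ by $kI$. Per unit $\epsilon$, this shift has Cameron–Martin norm at most $r^{-1}$, where $r=\Lambda^{-2}(1+|\omega|k^2)^{-1}$. The Cameron–Martin formula makes $\nu_\epsilon(s)$ analytic in $\epsilon$, with

$$
|\nu_\epsilon(s)|\le e^{(\operatorname{Im}\epsilon)^2/2r^2}\,\nu_{\operatorname{Re}\epsilon}(s).
$$

The same holds for $\tilde\nu$. The remainder in (14) is therefore analytic and $\tilde O(1)$ on the disk $|\epsilon|\le r$, and it is $\tilde O(k^2)$ on the real diameter.

On the disk of radius $r/2$, it differs negligibly from its Taylor polynomial of degree $\lceil\Lambda^2\rceil$. Bernstein's inequality bounds its derivative at zero by $\tilde O(k^2/r)$. The switching affects $ka(s)$ by $\tilde O(\epsilon k^2)$ because of (7), and the white-noise transients are negligible by Appendix D. ∎

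For fixed $\Omega=\omega k^2>0$, the known expansion $\tilde n=\sqrt{2/(i\omega)}+O(1/\omega)$ turns (17) into

$$
n=k\Big[A+\sqrt{\frac{2\varphi(i\Omega)}{i\Omega}}\Big]+O(k^2).
$$

The bracket is the crossover function. For small $\Omega$ it reproduces the white-noise decay. For large $\Omega$ it tends to the plateau $A$ of [5], with a correction asymptotic to $(9/(8\pi))^{1/4}(i\Omega)^{-3/4}$.

## IV. Discussion

To first order in $k$, colored noise has two effects on escape over a hard threshold. It displaces the boundaries, and it filters the force at threshold through the kernel $K$. The kernel has zero mass, so stationary and slowly modulated calculations do not detect it. Its atom is the instantaneous response of [5]. Its continuous part removes the square-root onset of the white-noise response and replaces it by the exponent $3/4$. This exponent reflects the persistence exponent $1/4$ of the randomly accelerated particle [14,15].

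The theorem also covers a noise term $\sigma(y)z/k$ with $\sigma>0$. The paths are absolutely continuous, so the coordinate $\int dy/\sigma$ gives (1) with force $f/\sigma$. The only requirement is that this force satisfies (2) in the new coordinate.

Our error bound carries a power of $\log k$ and its constants are not explicit, so it does not give the numerical accuracy at a particular $\tau_s$. The finite-amplitude result (16) is uniform in frequency. For the derivative at zero amplitude, the proved error is smaller than the order-$k$ response only when $\omega k^2\ll1/k$, up to logarithms. This range contains the whole crossover.

## Appendix A: The Milne solution

We prove Lemma 1. In (3), $X+Z$ is a Brownian motion and $Z_t=O(\sqrt{\log t})$, so $T$ is finite. The function

$$
U(x,z)=3-(z+\sqrt2)\,e^{-\sqrt2(x+z)}
$$

satisfies $\mathcal AU=0$. On $x\ge0$ it also satisfies $U\ge1$ and $U\ge ce^{-\sqrt2(x+z)}$. With $V=U(0,\cdot)\le Ce^{2|z|}$, optional stopping gives

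$$
E_{x,z}V(Z_T)\le3+e^{-\sqrt2x}V(z).
$$

Jensen's inequality then gives $E_{x,z}|Z_T|\le C(1+|z|)$.

*Parts (a) and (b).* The velocities at the first hits of successive integer levels form a Markov chain, and $V$ is a Lyapunov function for it. The transition density of the process killed at $T$ is positive and continuous in the interior, which gives a minorization on compact sets.

These two conditions imply geometric convergence in the $V$-weighted norm, by Harris' theorem [16]. Hence $-E_{x,z}Z_T$ tends to a constant with error $O(e^{2|z|-cx})$. The Markov property gives $m(x,z)=E_{x,z}[m(X_t,Z_t);T>t]$. So $m$ is smooth and $\mathcal Am=0$ by hypoellipticity, and interior estimates extend the convergence to derivatives.

Continuity at $x=0$ follows from uniform integrability, since crossings are almost surely transversal. Thus $m$ solves the Milne problem. The value $\ell=|\zeta(\frac12)|/\sqrt2$ of its extrapolation length is taken from [4].

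For $\lambda=\sqrt{2\Omega}\le1$, the lower bound on $U$ justifies stopping the martingale $e^{-\lambda(X+Z)-\Omega t}$ at $T$. This gives

$$
1-E_{x,z}e^{-\Omega T}=1-e^{-\lambda(x+z)}+E_{x,z}\big[e^{-\Omega T}(e^{\lambda|Z_T|}-1)\big].
$$

Since $Ee^{\lambda|Z_T|}\le(Ce^{2|z|})^\lambda$, part (b) follows; its bound is trivial when $\lambda(1+|z|)>1$. The limit in (b) shows that $m$ is nonnegative and monotone in $x$. Positivity of the transition density makes it strictly positive.

*Part (c).* After a Galilean shift and scaling, interior hypoelliptic estimates bound the derivatives of a solution of $\partial_tu=\mathcal Au$ by $(L/r)^C$ times its supremum on a ball of radius $r$. Take $r=(x/L)^C$. A local bound $Ce^{-cL^2}$ then passes to the derivatives, with a smaller $c$.

If $z<-x^{1/3}L^2$, then at time $3x/|z|$ the Gaussian variable $X$ is positive with probability at most $e^{-cL^6}$. So $m$ and its derivatives are $O(e^{-cL^2})$.

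Otherwise let $t=c(x^{1/3}+|z|)^2L^{-6}$, with $c$ small. No absorption occurs before $t$ if $\sup_{[0,t]}|B|\le L\sqrt t$. Extend $m$ by zero to $x<0$ and write

$$
m(x,z)=E_{x,z}\,m(X_t,Z_t)-E_{x,z}[m(X_t,Z_t);T\le t].
$$

Differentiating the Gaussian kernel bounds the derivatives of the first term by $CLt^{-(3i+j)/2}$. The second term solves $\partial_tu=\mathcal Au$ and is locally $O(e^{-cL^2})$. This proves (c).

*Part (d).* Integrate $\mathcal Am=0$ against $\mu$ and against $z\mu$. This shows that $\int zm\mu$ is constant in $x$ and equals $\partial_x\int z^2m\mu$. The behavior at infinity fixes the two integrals as $1/2$ and $(x+\ell)/2$. ∎

## Appendix B: Density of the reversed paths

We prove Lemma 2.

**Bumps.** The stationary noise $Z$ has Cameron–Martin norm $|e|_*^2=2e(0)^2+\int(e'+e)^2$. On an interval of length $\Delta\le1$, let $e\ge0$ be a rescaled smooth bump of integral $\Delta$. Then $|e|_*\asymp\Delta^{-1/2}$, and

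$$
Z=Z^\perp+\eta\,e/|e|_*,
$$

where $\eta$ is standard normal and independent of $Z^\perp$. Varying $\eta$ changes $Z$ only inside the interval. It moves the position at the end of the interval at the rate $\Delta|e|_*^{-1}(1+\tilde O(k^2))\asymp\Delta^{3/2}$. Bumps on disjoint intervals have independent coordinates.

**The free density.** Let $|z|\lesssim1$. For $t\le1$, dropping the survival condition gives the Gaussian bound

$$
H_t^0(x,z)\lesssim(|z|+\sqrt t)\,t^{-3/2},
$$

with negligible mass outside $|x-tz|\lesssim t^{3/2}$. For $1\le t\lesssim k^{-2}$,

$$
H_t^0(x,z)\lesssim\mu(z)\min\{t^{-1},(1+x)t^{-3/2}\}. \tag{18}
$$

Indeed, one bump gives $H_t^0/\mu\le C(1+|z|)$ for all $z$, which suffices for $t\le\Lambda$. For larger $t$, view $H_t^0/\mu$ as a hitting density and divide time into thirds. Survival during the first third has probability $\lesssim\min\{1,(1+x)/\sqrt t\}$. The transition density of the second third, relative to $\mu\,dx\,dz$, is $O(t^{-1/2})$. The last third contributes $\int H^0_{t/3}=O(t^{-1/2})$, by Lemma 1(b).

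The weight $Z_0^+1_{\{T>t\}}$ is log-concave in the Gaussian path. Marginals of log-concave densities are log-concave [17], so approximation on finite grids shows that $H_t^0$ is log-concave. Its variation in $z$ on any interval is therefore at most twice its supremum there.

Divide the layer into $\tilde O(1)$ dyadic shells $\rho\asymp r$. On a box $x\lesssim r^3$, $|z|\lesssim r$, the bounds above give

$$
r^{-3}\int\sup_zH_t^0\,dx\lesssim
\begin{cases}
t^{-1/2}(r+\sqrt t)^{-1},&t\le1,\\
t^{-3/2},&t\ge1.
\end{cases}
$$

For $t\le1$ we used that the relevant range of $x$ is $\lesssim\min\{r^3,t(r+\sqrt t)\}$. Multiplying by the width $r$ proves (a) for $H^0$. The variation bound gives

$$
\|H_t^0(\cdot,\cdot+\delta)-H_t^0\|\lesssim k/t\qquad(|\delta|\lesssim k). \tag{19}
$$

**Comparison.** Put $r_t=k(\sqrt t+1/\sqrt t)$. Consider $t_-\le t\le2t_+$, where $t_-=k^2\Lambda^{C_*}$ and $t_+=k^{-2}\Lambda^{-C_*}$, with $C_*$ large.

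Divide $[0,t]$ into $\lceil t\rceil$ equal intervals of length $\Delta$, with bumps $e_j$ and coordinates $\eta_j$. Let $\bar F_j$ be the average of $F(X_u,u)$ over the $j$th interval, ignoring absorption. Choose a smooth function $\beta$ with

$$
\beta(0)=\beta(t)=0,\quad \beta'(0)=-\beta'(t)=1,\quad \beta(u)\ge c\min(u,t-u,1),\quad |\beta'|_*\le C\Delta^{-1/2}.
$$

Define

$$
Z^{(\pm)}=Z+k\sum_j\bar F_je_j\pm\delta\beta',\qquad X_u^{(\pm)}=\int_0^uZ^{(\pm)}.
$$

For $\delta=0$, this path agrees with $X$ at the grid points and differs from it by $\tilde O(k)\min(u,t-u,1)$. For a suitable $\delta\lesssim k$ we therefore have

$$
X^{(-)}\le X\le X^{(+)},\qquad (Z_0^{(-)})^+\le v\le(Z_0^{(+)})^+,
$$

while $X_t^{(\pm)}=X_t$ and $Z_t^{(\pm)}=Z_t\mp\delta$.

Adding the bumps sends $\eta_j$ to $\eta_j+\alpha_j$, where $\alpha_j=k|e_j|_*\bar F_j$. Given the rest of the noise, $\alpha_j$ depends only on the $\eta_i$ with $i\le j$, and $\partial_j\alpha_j\lesssim k^2\Delta$. The map is thus a triangular bijection, with change-of-variables factor

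$$
\prod_j(1+\partial_j\alpha_j)\,\exp\Big(-\sum_j\alpha_j\eta_j-\frac12\sum_j\alpha_j^2\Big).
$$

Multiply this by the Cameron–Martin factor of the deterministic shift $\pm\delta\beta'$, and call the product $D_\pm$. Under the weight $D_\pm$, the path $Z^{(\pm)}$ has the stationary law.

Freezing $X$ at the left end of each interval splits $\alpha_j$ into two parts. The first depends only on earlier coordinates and is $\tilde O(k\Delta^{-1/2})$. Its sum against the $\eta_j$ is a sub-Gaussian martingale of scale $\tilde O(r_t)$. The second is $\tilde O(k^2)(1+\sup|Z|)$, with the supremum over that interval. By Jensen's inequality, its sum against the $\eta_j$ has exponential tails on the scale $\tilde O(k^2\lceil t\rceil)\lesssim r_t$.

The deterministic shift adds a Gaussian term of scale $\tilde O(r_t)$. All remaining terms are $\tilde O(r_t^2)$. Hence $\log D_\pm$ has exponential tails on the scale $\tilde O(r_t)$. For large $C_*$, we get $D_\pm=1+\tilde O(r_t)$ outside an event that is negligible under both laws. Since $J_t=1+\tilde O(k^2t)$, up to negligible mass

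$$
\big(1-\tilde O(r_t)\big)H_t^0(x,z+\delta)\le H_t(x,z)\le\big(1+\tilde O(r_t)\big)H_t^0(x,z-\delta).
$$

With (18) and (19), this proves (a)–(c) on $[t_-,2t_+]$.

**Short and long times.** For $t\le t_-$ we have $v\lesssim k+|Z_t|$. Thus $\|H_t\|\lesssim\int(k+|z|)^{-2}dz\lesssim1/k$, which proves (a) and (b).

For $t\ge2t_+$, the change of variables behind (5) expresses $H_t/\mu$ as the expectation of $H_{t_+}/\mu$ along the forward process, on the event of no escape. We have $H_{t_+}/\mu\lesssim k^2$, apart from a mass that remains negligible after multiplication by $J$. This gives (c).

The forward variable $y+kz$ is a Brownian motion with drift $\tilde O(1)$, and escape occurs before it exceeds $\theta+\tilde O(k)$. Starting in the layer, survival for a fast time $t_+$ thus has probability $\tilde O(k)$. Hence $H_t\lesssim k^3$ in the layer, which gives (a) and (b).

**Exits.** A path that exits at $T>1$ lies in the layer during $[T-1,T]$, so (a) gives the first bound in (d).

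At an exit, $Z_T\le k\sup|F|$. By Lemma 1(c), $m_k(0,Z_T)$ is then negligible unless $|Z_T|\lesssim k$. If such an exit has $T\le2t_-$, then $|Z_0|\lesssim k$, an event of weight $\tilde O(k^2)$. Otherwise the path spends $[T-k^2,T]$ in $\{\rho\lesssim k\}$. This set has area $\tilde O(k^4)$, and $H_t\lesssim1/t$ on it. The total weight is therefore $\lesssim k^{-2}\int_{t_-}^tk^4\,du/u\lesssim k^2$. ∎

## Appendix C: Form of the kernel

We complete the proof of Proposition 3 by splitting the free path at its minimum. Related decompositions for integrated processes appear in [18,19]. Let $Z$ be stationary, and let $\mathbf e$ be an independent exponential time of rate $\Omega$. The minimum of $X$ on $[0,\mathbf e]$ lies at each endpoint with probability $(1-\varphi)/2$. It is interior with probability $\varphi$.

**Factorization.** An interior minimum requires that the first zero $T_0$ of $Z$ precede $\mathbf e$. Given this, the path has three independent pieces: the initial stretch, the complete excursions of $Z$, and the final incomplete excursion.

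In local time, the durations and areas of the complete excursions form a Lévy process killed at an independent exponential time. Its area component is symmetric and is not compound Poisson. The parts before and after its unique minimum are independent, by the splitting theorem of Greenwood and Pitman [20].

Since $X$ is monotone on each excursion, the minimum is interior exactly when this Lévy minimum lies below both endpoints. One condition concerns only the path before it, and the other only the path after it. The joint law of the two durations, restricted to this event, is therefore a product. It is symmetric by time reversal. Removing the factor $\Omega e^{-\Omega(u+u')}$, we can write it as $\chi(du)\chi(du')$, with $\chi$ independent of $\Omega$. Thus

$$
\Omega\,\hat\chi(\Omega)^2=\varphi(\Omega).
$$

By stationarity, the density of $\chi\otimes\chi$ at $(u,u')$ is the intensity of local minima that remain lowest for a time $u$ to the left and $u'$ to the right. So $\chi$ has a nonincreasing density.

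**Identification.** We compute in two ways the probability that the minimum on $[-t,\mathbf e]$ lies in $[-t,0]$. Let $D=X_0-\min_{[-t,0]}X$. By Lemma 1(b), this probability divided by $\sqrt{2\Omega}$ tends, as $\Omega\downarrow0$, to

$$
E\,m(D,Z_0)=\frac A2+\int\partial_xm(x,z)\,P_{x,-z}(T\le t)\,\mu\,dx\,dz=\frac12\Big(A+\int_0^t\kappa\Big).
$$

By stationarity and the lack of memory of $\mathbf e$, the same probability equals

$$
\frac{1-\varphi}2+\sqrt{\Omega\varphi}\int_0^te^{-\Omega u}\chi(du)+O(\Omega).
$$

Comparing the limits, and then letting $t\downarrow0$, gives

$$
\lim_{\Omega\downarrow0}\frac{1-\varphi(\Omega)}{\sqrt{2\Omega}}=A,\qquad \kappa(t)\,dt=\sqrt2\,\chi(dt).
$$

This proves (8), the identity $\hat K(0)=0$, and the monotonicity of $\kappa$.

**Short times.** Let $T_1$ be the return time of integrated Brownian motion started with unit velocity. The largest initial velocity for which (3) returns by time $t$, divided by $\sqrt t$, converges in law and in expectation to $\sup_{u\le1}u^{-1}\int_0^uB$. By scaling, this limit has the law of $T_1^{-1/2}$. Hence $\varphi(\Omega)\sim\Omega^{-1/2}\,ET_1^{-1/2}$.

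McKean [14] gives the joint density of $T_1$ and the return speed $b$ as

$$
\frac{3b}{\pi\sqrt2\,t^2}\,e^{-2(1-b+b^2)/t}\int_0^{4b/t}\frac{e^{-3w/2}}{\sqrt{\pi w}}\,dw .
$$

Substituting $w=4br^2/t$ and integrating over $t$ yields

$$
ET_1^{-1/2}=\frac3{\pi\sqrt{2\pi}}\int_0^1dr\int_0^\infty\frac{b^{3/2}\,db}{(1+(3r^2-1)b+b^2)^2}=\frac3{4\sqrt{2\pi}},
$$

because the inner integral is $\frac\pi2(1+3r^2)^{-3/2}$. This gives the asymptotics of $\hat\kappa=\sqrt{2\varphi/\Omega}$ on the real axis.

Since $\kappa$ is monotone, the Tauberian and monotone density theorems give $\kappa(t)\sim ct^{-1/4}$ at zero. The Abelian theorem for Fourier transforms of monotone functions gives the statement on the imaginary axis. ∎

**Evaluation.** The factorization also reduces $\varphi$ to quadratures; see [4] for a series solution of the return-time problem. It gives

$$
\varphi(\Omega)=Ee^{-\Omega T_0}\,P(\Sigma>Y)^2.
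$$

Here $Y$ has the law of $X_{T_0}$ under the normalized weight $e^{-\Omega T_0}$, and $\Sigma$ is independently distributed as the depth of the killed Lévy process. For $z>0$, the Feynman–Kac equation gives

$$
w_\eta(z)=E_{0,z}e^{-\Omega T_0+i\eta X_{T_0}}=e^{z^2/2}\,\frac{D_{-\Omega-\eta^2/2}\big(\sqrt2(z-i\eta)\big)}{D_{-\Omega-\eta^2/2}(-i\sqrt2\,\eta)},
$$

with parabolic cylinder functions $D$. This determines the law of $Y$. The killed Lévy exponent is proportional to $\Psi(\eta)=-\operatorname{Re}w_\eta'(0)$, and the Baxter–Donsker formula [21] gives

$$
Ee^{-\lambda\Sigma}=\exp\Big(-\frac\lambda\pi\int_0^\infty\frac{\log(\Psi(\eta)/\Psi(0))}{\lambda^2+\eta^2}\,d\eta\Big).
$$

## Appendix D: White-noise estimates and rare events

**Regularity.** Let $\partial_sp=\frac12p''-(fp)'$ with $p(\tilde\theta,s)=0$. Work in a parabolic cylinder of radius $r\le\Lambda^{-C}$, in which the rescaled coefficients are bounded. Local boundedness and the local $W^{2,1}_q$ estimates [22, Chs. III and IV] control $p$ and a Hölder norm of $p'$ by the local mass. Neither estimate requires continuity of the drift in time.

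After multiplication by a cutoff, $p$ solves the Dirichlet heat equation with a source $N$ that is Hölder in $y$, uniformly in $s$. Split $N=N_0(s)+N_1$, where $N_0=N(\tilde\theta,s)$.

At $y=\tilde\theta-\xi$, the first part contributes $\int N_0(s-u)S(\xi,u)\,du$. Its second derivative, $-2\int N_0(s-u)h(\xi,u)\,du$, is bounded. The odd extension of $N_1$ is Hölder, so its contribution also has a bounded second derivative. Therefore $\partial_y^jp$ is $\lesssim r^{-1-j}$ times the local mass for $j\le2$. By interpolation, $p'$ is $\frac12$-Hölder in time.

It follows that $N$ is Lipschitz in $y$. The second derivative of the contribution of $N_1$ is then odd and log-Lipschitz. Where the cutoff equals one, $N_0=2f(\tilde\theta,s)\gamma(s)$, with $\gamma$ the flux. Taking $r=\Lambda^{-C}$, we obtain for $0<\xi\lesssim k$

$$
p''(\tilde\theta-\xi,s)=-4\int_0^\infty f(\tilde\theta,s-u)\,\gamma(s-u)\,h(\xi,u)\,du+\tilde O(k). \tag{20}
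$$

Near threshold, $p$ and $\gamma$ are extended by zero before the start. Lags $u>r^2$ contribute only $\tilde O(k)$.

These estimates have three further consequences.

- For $y$ at a fixed distance from threshold, $\tilde G(s|y,s')$ is bounded and $\frac12$-Hölder in $s$, with constants $\tilde O(1)$. Extended by zero to $s'>s$, it solves the backward equation there. The interior estimates then make its derivatives $\partial_y$, $\partial_y^2$ and $\partial_{s'}$ all $\tilde O(1)$.
- In Proposition 4, put $\sigma=\sqrt{s'-s_*}$. Then $\partial_y^jp\lesssim\sigma^{-1-j}$ for $j\le2$, with negligible Gaussian tails outside $|y-y_*|\lesssim\sigma$. These bounds hold down to $s_1$, since the initial Gaussian is smooth on that scale. They give the stated bounds on $W$.
- With reset, the white-noise rate is $\tilde O(1)$. Two such rates differ by $\tilde O(1)$ times the largest total variation distance of the laws over the preceding unit of time.

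**A crude bound on the colored-noise rate.** Let $d=\min(\theta-R,\theta-y_0,1)$. Let $\sigma\le s$ be a stopping time with either $\sigma\le s-k^2$ or $y(\sigma)\le\theta-d/2$. Then the conditional rate at $s$, even when weighted by $|z|$, is at most

$$
Ck^{-C}\big(1+|z(\sigma)|+s-\sigma\big)^C. \tag{21}
$$

Indeed, an escape ends a stretch inside $(\theta-d/2,\theta)$, where $f$ and $\partial_yf$ are bounded. We may take the stretch to begin at $\sigma$ or at the end of an upcrossing of $[\theta-d/2,\theta-d/4]$. The speed in this strip is at most $C+|z|/k$, so the number of upcrossings obeys a polynomial bound.

Consider one stretch of fast duration $t$, and place a bump in its last $\min(t,1)$ units. Given $Z^\perp$, the hitting density is at most $C+|z(s)|/k$ times the density of the unabsorbed position at $\theta$. For $t\ge1$, that density is $O(1/k)$.

For $t<1$, it is $O(k^{-1}t^{-3/2}e^{-\eta^2/2})$, where $\eta$ is the coordinate needed to reach $\theta$. Such a stretch starts at distance $d/4$. Hence either $t^{-1}\le C(1+\sup|Z^\perp|)$ or $|\eta|\ge ct^{-3/2}$. Both cases give (21).

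By the Cauchy–Schwarz inequality, a negligible event determined by time $\sigma$ therefore contributes negligibly to the rate at $s$, provided $s-\sigma\lesssim1$.

**Confinement and loss of memory.** Between resets, $w=y+kz$ satisfies $dw=f(y,s)\,ds+dB$. Considering the last visit to a fixed low level and using (2) gives $P(y(s)<-b)\le Ce^{-cb}$, uniformly in $s$ and $k$. The same bound holds for the minimum over a unit interval, and for $\tilde y$. A visit to $-\Lambda^2$ within time $2\Lambda^2$ is therefore negligible. Applying (21) at that visit justifies the modification of $f$ in Section II E.

After this modification, each escape lowers $w$ by $\theta-R$. The number of escapes up to time $s$ is thus at most $C(1+s\sup|f|+\sup|B|+k\sup|z|)$, and its moments are $\tilde O(1)$.

While $k|z|\le1$, the drift of $w$ is at least $1/M$ below $-M-1$ and is bounded below elsewhere. An escape occurs before $w$ reaches $\theta+2$. Comparison with a one-dimensional diffusion shows that a window of length $\Lambda^2$ contains an escape, except with negligible probability.

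Finally, two independent copies of the effective system return jointly to a bounded interval with exponential tails. From there they meet within unit time with probability bounded below. This holds for Brownian motion with reset, and Girsanov's theorem transfers it to a drift that is bounded on a slightly larger interval. Coupling the copies at their meeting gives exponential loss of memory in total variation, and hence in the rate.
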